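# The Depth of Multi-Scale Consistency: A Cube-Root Law for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks built from resolvents of the Laplacian are multi-scale consistent: they treat a strongly connected cluster like a single node. They pay for this with a dense propagation operator. We show that depth decides whether ordinary architectures can achieve the same, and we determine the critical depth. On graphs with at most $N$ nodes, at most $E\ge N$ edges, edge weights at most $S\ge1$ and node weights in $[1,N]$, it is
$$L_*=\min\{N,\ (NS)^{1/3},\ (ES^2)^{1/5}\},$$
up to constants depending on accuracy and scale separation. For unweighted graphs without an edge limit, this is $N^{1/3}$.

Below this depth, every consistent message passing network collapses. On well-separated graphs with a fixed number of suitably large, equal clusters, it returns nearly the same vector at all nodes, determined by the mean input feature. The same holds for graph transformers without identifiers or precomputed encodings. At a constant multiple of $L_*$, plain message passing with unrestricted continuous updates uniformly approximates any given Type-I ResolvNet. For Weisfeiler–Leman networks of any order $k\ge2$, the critical depth is $\log_2L_*+O(1)$. The optimal construction is an expressivity result. We also give an explicit algorithm, using scalar messages and global sums, that loses one logarithmic factor.

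## 1 Introduction

Graph neural networks (GNNs) are applied to molecules, meshes and social networks, all of which can be turned into graphs at many resolutions. Most GNNs move information one edge per layer (Gilmer et al., 2017), and the resulting difficulties with distant nodes and bottlenecks are well documented (Alon & Yahav, 2021).

Koke et al. (2023) identified a further difficulty. A graph with strongly connected clusters describes nearly the same object as the graph in which each cluster is one node, yet common architectures assign the two very different features. Their remedy, ResolvNet, propagates with the resolvent of the Laplacian. This makes it *multi-scale consistent*, at the price of a dense matrix in every layer. Koke et al. (2026) develop this theme further for diffusion-based propagation.

The negative evidence in Koke et al. (2023) concerns particular normalizations, particular message functions and a single message passing step. It leaves open whether the failure lies in these choices or in message passing itself. Could a better aggregation rule, global attention or a higher-order architecture restore consistency? Could more layers, and if so, how many?

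**Contributions:** We answer these questions with matching bounds. At fixed depth, the only consistent networks in the entire Weisfeiler–Leman hierarchy are those that ignore the edges (Theorem 3.1). A quantitative form of this collapse persists up to a critical depth (Theorem 3.2). Slightly beyond that depth, ordinary networks reproduce ResolvNet and inherit its consistency (Theorem 5.2). Table 1 lists the resulting thresholds. We also determine how the depth needed for one resolvent depends on the accuracy $\epsilon$. On unweighted graphs it is $\Theta(N^{1/3}\log^{2/3}(1/\epsilon))$, for $4\le\log(1/\epsilon)\le N^{1/3}/16$ (Theorem 5.1).

| Graphs on at most $N$ nodes | Local or order-one models | Any order $k\ge2$ |
|---|---|---|
| Unweighted, $O(N)$ edges | $\Theta(N^{1/5})$ | $\frac15\log_2N+O(1)$ |
| Unweighted | $\Theta(N^{1/3})$ | $\frac13\log_2N+O(1)$ |
| Weights up to any $S\ge N^2$ | $\Theta(N)$ | $\log_2N+O(1)$ |

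*Table 1: Least depth of a consistent model that does not collapse, at fixed accuracy and separation (Corollary 5.3).*

## 2 Multi-Scale Graphs and Consistent Models

### 2.1 Multi-Scale Graphs

A graph $G$ has a finite node set $V$, a symmetric non-negative weight matrix $W$ with zero diagonal, and positive node weights $M=\operatorname{diag}(\mu_v)$ of total weight $\mu(G)$. It is *unweighted* if all its nodes and edges have weight one. With $D$ the degree matrix, we write
$$\Delta=M^{-1}(D-W),\qquad R_\sigma=(\Delta+\sigma)^{-1},\qquad R=R_1 .$$
Features $X=(X_v)_{v\in V}$ are measured by $\|X\|^2=\mu(G)^{-1}\sum_v\mu_v|X_v|^2$, where $|\cdot|$ is the Euclidean norm. Their weighted mean is $\bar X$. The operator $R$ is a contraction for $\|\cdot\|$ and for the maximum norm.

**Example I. Cliques:** An unweighted clique on $\nu$ nodes has first non-zero eigenvalue $\lambda_1=\nu$. It is strongly connected, and one message passing step crosses it.

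**Example II. Thick Rings:** Arrange $p\ge4$ groups of $b$ unit-weight nodes in a cycle, and join consecutive groups completely by edges of weight $w$. The eigenvalues are $4bw\sin^2(\pi j/p)$ and, if $b>1$, also $2bw$. Hence
$$\lambda_1\ge 16\,bw/p^2. \tag{1}$$
An unweighted ring is thus strongly connected once $b\gg p^2$. With $N=pb$ nodes, this allows a diameter of order $N^{1/3}$. We will see that these rings are the worst case.

**Exact Definition:** Following Koke et al. (2023), split the edges disjointly as $W=W_{\rm reg}+W_{\rm high}$. The connected components of $W_{\rm high}$ are the *clusters*. The coarse graph $\underline G$ has one node per cluster. Node weights are summed, weights of edges between distinct clusters are summed, and loops are dropped. The map $J^\downarrow$ takes weighted cluster averages, and $J^\uparrow$ copies a cluster's value to its nodes.

**Definition 2.1.** For $\kappa\ge1$, the decomposition is *$\kappa$-separated* if
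$$\lambda_1(\Delta_{\rm high})\ge\kappa\,(1+\lambda_{\max}(\Delta_{\rm reg})).$$

### 2.2 Multi-Scale Consistency

Fix $E\ge N$ and $S\ge1$. Let $\mathcal G$ be the class of graphs with at most $N$ nodes, at most $E$ edges, edge weights at most $S$ and node weights in $[1,N]$. Set
$$L_*=L_*(N,E,S)=\min\{N,(NS)^{1/3},(ES^2)^{1/5}\}.$$
A model $\Phi$ assigns an output vector to each node of a graph with features. Graph-level outputs are included as outputs that are equal at all nodes.

**Definition 2.2.** A model $\Phi$ is *$(\epsilon,\kappa)$-consistent* on $\mathcal G$ if there is a map $\underline\Phi$ such that
$$\|\Phi(G,X)-J^\uparrow\underline\Phi(\underline G,J^\downarrow X)\|\le\epsilon$$
for every $G\in\mathcal G$, every $\kappa$-separated decomposition with any numbering of its clusters, and all features with $|X_v|\le2$.

The coarse model $\underline\Phi$ is arbitrary. We therefore ask only that graphs with the same coarse description receive matching outputs.

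### 2.3 Architectures

All models may depend on $N$, $E$ and $S$.

**Plain message passing:** Starting from $h^0(v)=(\mu_v,X_v)$, each layer computes
$$h^{t+1}(v)=\gamma_t\Big(h^t(v),\sum_{u\sim v}\phi_t(h^t(v),h^t(u),W_{vu})\Big)$$
with continuous $\gamma_t$ and $\phi_t$. There are no identifiers and no global operations.

**Local models:** At depth $L$, the output at $v$ is an arbitrary function of the nodes within $L$ hops of $v$ and their incident edges. It may use weights, features and unique identifiers.

**Networks of order $k$:** The *type* of a tuple of nodes records its equalities, node weights, features and internal edge weights. Each $\mathbf v\in V^k$ has a state $h^t(\mathbf v)$, initially a function of its type. The next state is an arbitrary function of $h^t(\mathbf v)$ and the multiset
$$\big\{\!\!\big\{\big(\operatorname{type}(\mathbf v,u),\,h^t(\mathbf v[1\leftarrow u]),\dots,h^t(\mathbf v[k\leftarrow u])\big):u\in V\big\}\!\!\big\}, \tag{2}$$
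where $\mathbf v[i\leftarrow u]$ replaces the $i$-th entry by $u$. The output at $v$ is a function of $h^L(v,\dots,v)$. This is the folklore Weisfeiler–Leman scheme (Cai et al., 1992; Maron et al., 2019).

Since $u$ ranges over all nodes, order one includes virtual nodes and global attention with edge-dependent scores. Plain message passing is both local and of order one. We do not cover precomputed global encodings, or identifiers combined with unlimited global communication. Either would let a network obtain $R$ at constant depth.

**Definition 2.3.** A model of depth $L$ has *reach at most $r$* if it is local or of order one and $2L+2\le r$, or if it has any finite order and $2^{L+1}\le r$.

## 3 The Collapse of Shallow Networks

We begin with consistency in its limiting form, on graphs of all sizes.

**Theorem 3.1.** *Let $\Phi$ be a network of finite order and fixed depth, defined on all graphs and features. Suppose that for every decomposition and every $X$, the graphs $G_t$ with weights $W_{\rm reg}+tW_{\rm high}$ satisfy*
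$$\Phi(G_t,X)\to J^\uparrow\Phi(\underline G,J^\downarrow X)\qquad(t\to\infty).$$
*Then there is a function $\varphi$ with $\Phi(G,X)_v=\varphi(\mu(G),\bar X)$ for all $G$, $X$ and $v$.*

No continuity or bound on the width is assumed. The next result shows how long the collapse persists as the depth grows.

**Theorem 3.2.** *Let $q\ge2$ and suppose $r=\lfloor L_*/(8q^2\sqrt\kappa)\rfloor\ge2$. There is an integer $b$ with*
$$b\ge\kappa q^3r^2/S,\qquad 2qrb\le N,\qquad 2q^2rb^2\le E. \tag{3}$$
*Fix any such $b$ and put $\nu=2rb$. For every $(\epsilon,\kappa)$-consistent model $\Phi$ of reach at most $r$, there is a function $\varphi$ such that*
$$\|\Phi(G,X)-\varphi(\bar X)\|\le4\epsilon$$
*whenever $|X_v|\le1$ and $G\in\mathcal G$ has a $\kappa$-separated decomposition into $q$ clusters of weight $\nu$, with coarse edge weights at most $\nu$.*

Such a model can neither tell the clusters apart nor see how they are connected. The conclusion also applies to graphs in $\mathcal G$ whose clusters are cliques.

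The proofs are in Appendix A. We realize each cluster as a thick ring and then splice all rings into one. This changes the coarse graph to a single node, but a shallow network cannot notice. The splice is a version of the classical twisting argument of Cai et al. (1992). Related depth bounds concern particular tasks, such as cycle detection (Loukas, 2020), connectivity (Sanford et al., 2024) and power flow (Ravi, 2026). Here no task is prescribed, and consistency alone forces the collapse.

## 4 Resolvents by Message Passing

### 4.1 Why Standard Filters Are Too Slow

To match Theorem 3.2, we must apply $R$ in $O(L_*)$ rounds. On unweighted graphs, Chebyshev approximation gives $O(\sqrt N)$ rounds. Conjugate gradients with an eigenvalue count from the trace give $O(E^{1/3})$, by the argument of Axelsson & Lindskog (1986) and Spielman & Woo (2009). Our targets are $N^{1/3}$ and $E^{1/5}$, and fixed polynomial filters cannot meet the first of them.

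**Proposition 4.1.** *Let $\kappa\ge2$ be an integer, $N\ge\kappa$, and $f$ a polynomial with $f(0)=1$. If $X\mapsto f(\Delta)X$ is $(1/3,\kappa)$-consistent on all unweighted graphs with at most $N$ nodes, then $\deg f=\Omega(\sqrt{N/\kappa})$.*

Cubic laws for the spread of random walks are known (Barnes & Feige, 1996). However, a bound on how far diffusion travels would not suffice here. A node without identifiers sees only its computation tree, and on the tree of an $N$-clique diffusion travels about $N$ hops per unit time.

### 4.2 The Architecture

Our construction has three steps.

**Damped propagation:** For a shift $\sigma>0$, put $B_\sigma=D+\sigma M$ and propagate a scalar signal $x$ linearly:
$$y_0=B_\sigma^{-1}Mx,\qquad y_{j+1}=B_\sigma^{-1}Wy_j. \tag{4}$$
Then $R_\sigma x=\sum_jy_j$. This series may converge slowly, but a slow mode needs nodes of degree comparable to $\sigma$ or larger. We show that there is room for only $O(NS/\sigma)$ slow modes.

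**Node-wise readout:** As a consequence, a node's history $(y_0(v),\dots,y_{n-1}(v))$ determines $(R_\sigma x)_v$ with error exponentially small in $n$, once $n\gg NS/\sigma+\log N$. Reading a limit from one node's history is the idea behind finite-time consensus (Sundaram & Hadjicostis, 2007), which can take order $N$ rounds.

**Extrapolation across scales:** We run $p$ such channels in parallel, with shifts $\sigma_i\approx\theta\gg1$, and combine them linearly to obtain $Rx$. At fixed accuracy, $p\approx\sqrt\theta$ channels suffice. The coefficients have size $e^{O(p)}$, which $O(p)$ further rounds compensate.

The total depth is therefore about $NS/\theta+\sqrt\theta$. The choice $\theta=(NS)^{2/3}$ gives the cube root.

## 5 Depth and Consistency Guarantees

**One Resolvent:** A model *applies $R$ within $\epsilon$* if, for all $G\in\mathcal G$ and $x\in[-1,1]^V$, its output lies in $[-1,1]^V$ and has distance at most $\epsilon$ from $Rx$. For $0<\epsilon\le e^{-4}$, put
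$$\tau=\log(1/\epsilon),\qquad L_\epsilon=L_*(N,E,S\tau^2),\qquad \Lambda=\max\{L_\epsilon,2\tau\}.$$

**Theorem 5.1.**

*(a) A plain message passing network of depth $O(\Lambda)$ applies $R$ within $\epsilon$. So does an order-two network of depth $\log_2\Lambda+O(1)$. The constants are absolute.*

*(b) If $\tau\le L_*/16$, then $\Lambda=L_\epsilon$, and no model of reach at most $\lfloor L_\epsilon/16\rfloor$ applies $R$ within $\epsilon$. For $S=1$, the failure occurs on an unweighted graph.*

Part (a) is proved in Appendix B. Part (b) and Proposition 4.1 are proved in Appendix C.

**Entire Networks:** By a ResolvNet we mean a Type-I network of Koke et al. (2023) with resolvent parameter $z=-1$. Its layers are
$$X\mapsto\operatorname{ReLU}\Big(\sum_{j=1}^KR^jX\Theta_j+\mathbb 1\beta^\top\Big).$$

**Theorem 5.2.** *For every ResolvNet $\Phi$ there is a constant $C$, depending only on its parameters, with the following property. For every class $\mathcal G$ and $0<\epsilon\le e^{-4}$, there are a plain message passing network of depth at most $C\tau L_*$ and an order-two network of depth at most $\log_2(\tau L_*)+C$ whose outputs are within $\epsilon/2$ of $\Phi(G,X)$ for all $G\in\mathcal G$ and $|X_v|\le2$. Both are $(\epsilon,\kappa)$-consistent for every $\kappa\ge C/\epsilon$, with coarse model $\Phi$.*

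To state the threshold itself, we need a minimal notion of not collapsing. Call a model *informative* if its output has distance at least $1/2$ from every constant whenever $G$ consists of two components of equal weight carrying the scalar features $+1$ and $-1$.

**Corollary 5.3.** *Fix $0<\epsilon\le1/10$ and $\kappa\ge4/\epsilon$. As $L_*\to\infty$, the least depth of an informative $(\epsilon,\kappa)$-consistent model on $\mathcal G$ is*

- *$\Theta(L_*)$ for plain message passing, for local models and for order one;*
- *$\log_2L_*+O(1)$ for every order $k\ge2$.*

*The constants depend only on $\epsilon$ and $\kappa$. For $S=1$, the same holds on the unweighted graphs in $\mathcal G$.*

Both results are proved in Appendix D. Identifiers alone, or global attention alone, thus save at most a constant factor. Raising the order beyond two saves at most a constant number of layers.

**Computational Cost:** Theorem 5.1(a) does not bound the complexity of the node-wise readouts, and it uses them to exponential precision. The following variant, proved in Appendix E, is explicit and needs its intermediate solves only to polynomial accuracy.

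**Theorem 5.4.** *In exact arithmetic, a deterministic order-one network of depth $m=O(\Lambda\log(\Lambda/\epsilon))$ computes $Rx$ with error at most $\epsilon\|x\|$, for all $G\in\mathcal G$ and scalar signals $x$. It uses global sums and sends at most one number per edge, direction and layer. It can be evaluated with $O(Em+Nm^2)$ arithmetic operations, square roots and comparisons.*

On unweighted graphs with $O(N)$ edges and at fixed accuracy, this is $O(N^{7/5}\log^2N)$ operations, compared with $N^2$ for a stored dense resolvent. General Laplacian solvers are faster (Spielman & Teng, 2014), but they are not equivariant message passing schemes.

## 6 Conclusion

We determined the worst-case depth at which multi-scale consistency becomes possible. Below it, consistent models collapse regardless of their width or aggregation rules. Above it, ordinary message passing is expressive enough to reproduce ResolvNet. The critical depth is the length of the longest strongly connected ring that the graph class can hold, or its logarithm for higher-order networks. It remains open whether the optimal depth can be attained with bounded width and logarithmic precision, and whether training finds such networks.

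## A Proofs of Theorems 3.1 and 3.2

### A.1 Splicing Rings

Fix integers $q,r\ge2$ and $b\ge1$, and a weight $w>0$. The nodes are the triples
$$(i,j,\alpha)\in\mathbb Z_q\times\{1,\dots,2r\}\times\{1,\dots,b\}.$$
We call $j$ the *level* and read it cyclically.

Levels $1,\dots,r$ are *blank*: their nodes have a common weight and feature zero. The other levels are *active* and may carry any node weights and features. Regular edges are arbitrary, except that they may only join active nodes with different first coordinates.

In $G^0$, strong edges of weight $w$ join $(i,j,\alpha)$ to $(i,j+1,\alpha')$ for all $i,j,\alpha,\alpha'$. For $1\le c<r$, the graph $G^c$ differs from $G^0$ only between levels $c$ and $c+1$, where $(i,c,\alpha)$ is joined to $(i+1,c+1,\alpha')$ instead. The strong edges form $q$ rings of length $2r$ in $G^0$, and one ring of length $2qr$ in $G^c$.

**Lemma A.1.** *For $c=\lfloor r/2\rfloor$, a model of reach at most $r$ has the same output at each active node in $G^0$ and in $G^c$.*

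*Proof.* We treat the three kinds of model in turn.

*Local models.* The changed edges have their endpoints at distance at least $\min\{c,r-c\}\ge L+1$ from all active nodes, so they are not seen.

*Order one.* We show by induction on $t\le L$ that $h^t$ is the same function in both graphs, and is constant on each level $j$ with $t<j\le r-t$. This holds for $t=0$.

Suppose it holds for some $t<L$. Then $h^t$ is constant on level $c$ and on level $c+1$. In either graph, a node in one of these levels has exactly $b$ neighbours in the other. Its multiset (2) is therefore unchanged, as are the multisets of all other nodes.

Next, two nodes in a level $j$ with $t+1<j\le r-t-1$ have equal states. Each has $b$ neighbours in each of the blank levels $j\pm1$, where $h^t$ is constant, and no other neighbours. Their multisets agree, which completes the induction.

*Any order.* For $c'<c$, subtracting one from the first coordinate on levels $c'+1,\dots,c$ is an isomorphism $G^{c'}\to G^c$. It preserves levels, node weights and features.

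We prove the following claim by induction on $t$. Let $I$ be an interval of at least $2^{t+1}$ blank levels containing no entry of $\mathbf v$. Then $h^t(\mathbf v)$ agrees in $G^0$ and $G^c$ for every $c$ with $c,c+1\in I$.

For $t=0$ the types agree. For the step, let $|I|\ge2^{t+2}$. For each level $j$, choose an interval $I_j\subseteq I\setminus\{j\}$ of at least $2^{t+1}$ levels, and choose $c_j$ with $c_j,c_j+1\in I_j$. Let $g_j:G^{c_j}\to G^c$ be the isomorphism above, its inverse or the identity. It fixes all nodes outside $I$, and hence fixes $\mathbf v$.

Define $\pi(u)=g_j(u)$ for $u$ in level $j$. This permutes each level, so it is a bijection. For $u$ in level $j$, the induction hypothesis for $I_j$ shows that $u$ contributes the same element to (2) in $G^0$ as in $G^{c_j}$. By isomorphism, this is the contribution of $\pi(u)$ in $G^c$. The multisets thus agree, as do the previous states, and the claim follows.

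Apply the claim with $t=L$, $I=\{1,\dots,r\}$ and $\mathbf v=(v,\dots,v)$ for an active node $v$. ∎

### A.2 Proof of Theorem 3.1

Let $\varphi(m,y)$ be the output on a single node of weight $m$ and feature $y$. Consider any graph $H$ on $q\ge2$ nodes, with node weights $\mu_i$ and features $Y_i$.

Use the construction with $b=1$, $r=2^{L+1}$ and $w=t$. Give blank nodes the weight $\min_i\mu_i/(2r)$. Choose the active weights and features so that ring $i$ has total weight $\mu_i$ and mean feature $Y_i$. Realize each edge of $H$ by one regular edge of the same weight.

The coarse description of $G^0$ is $(H,Y)$. That of $G^c$ is one node of weight $\mu(H)$ and feature $\bar Y$. By Lemma A.1, the outputs at an active node of ring $i$ agree for every $t$. Letting $t\to\infty$ gives $\Phi(H,Y)_i=\varphi(\mu(H),\bar Y)$. ∎

### A.3 Proof of Theorem 3.2

For $b=\lceil\kappa q^3r^2/S\rceil$ we have
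$$2qrb\le2qr+\frac{2\kappa q^4r^3}{S},\qquad 2q^2rb^2\le4q^2r+\frac{4\kappa^2q^8r^5}{S^2}.$$
By the choice of $r$ and since $E\ge N$, each term in the first sum is at most $N/2$, and each term in the second is at most $E/2$. Hence (3) can be met.

Fix any $b$ satisfying (3), and let $G$ and $X$ be as in the theorem. Write the coarse edge weights as $\nu H_{ii'}$ with $H_{ii'}\le1$, and put $Y=J^\downarrow X$.

Use the construction with unit node weights and $w=S$. Give the active nodes of ring $i$ the feature $2Y_i$. Whenever $H_{ii'}>0$, join the active parts of rings $i$ and $i'$ by a 2-regular bipartite graph with edge weights $H_{ii'}$. This bipartite graph has $2rb=\nu$ edges.

The graphs $G^0$ and $G^c$ have $2qrb$ nodes and at most $2qrb^2+q(q-1)rb\le2q^2rb^2$ edges, so both lie in $\mathcal G$. Regular degrees are at most $2(q-1)$, whence $1+\lambda_{\max}(\Delta_{\rm reg})\le4q$. By (1),
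$$\lambda_1(\Delta_{\rm high})\ge 4bS/(qr)^2\ge4\kappa q.$$
Both graphs are therefore $\kappa$-separated.

The coarse description of $G^0$ is $(\underline G,Y)$. Put $Z=\underline\Phi(\underline G,Y)$. The coarse description of $G^c$ is one node of weight $q\nu$ and feature $\bar X$. Define $\varphi(\bar X)$ as the value of $\underline\Phi$ there.

The two outputs agree on the active set $\mathcal A$, which is half of each ring. Consistency on both graphs gives
$$\|Z-\varphi(\bar X)\|=\sqrt2\,\big\|\mathbb 1_{\mathcal A}\,(J^\uparrow Z-\varphi(\bar X))\big\|\le2\sqrt2\,\epsilon.$$
Consistency on $G$ now yields $\|\Phi(G,X)-\varphi(\bar X)\|\le(1+2\sqrt2)\epsilon\le4\epsilon$. ∎

## B Proof of Theorem 5.1(a)

### B.1 Few Modes Are Slow

Define
$$A_\sigma=B_\sigma^{-1/2}WB_\sigma^{-1/2},\qquad T_\sigma=I-A_\sigma,\qquad \omega(\sigma)=\min\Big\{\frac{NS}\sigma,\frac{2ES^2}{\sigma^2}\Big\}.$$
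The matrix $T_\sigma$ is symmetric, has unit diagonal, and has spectrum in $(0,2]$.

**Lemma B.1.** *On a graph with at most $N$ nodes and $E$ edges, edge weights at most $S$ and node weights at least one,*
$$\det T_\sigma\ge e^{-5\omega(\sigma)},\qquad \|T_\sigma^{-1}\|\le2+8\omega(\sigma).$$

*Proof.* With $d_v$ the degrees, the squared Frobenius norm of $A_\sigma$ is
$$\sum_{u,v}\frac{W_{uv}^2}{(d_u+\sigma\mu_u)(d_v+\sigma\mu_v)}.$$
Each row contributes at most $S/\sigma$, and each non-zero entry at most $S^2/\sigma^2$. Hence $\|A_\sigma\|_F^2\le\omega(\sigma)$.

Let $0<t\le1/2$ and $\sigma'=\sigma/(2t)\ge\sigma$. If a vector $f$ satisfies
$$f^\top(D-W+\sigma M)f\le t\,f^\top B_\sigma f,$$
then division by $2t\le1$ shows that
$$f^\top(D-W+\sigma'M)f\le\tfrac12f^\top B_{\sigma'}f.$$
By the min–max principle, $T_\sigma$ has no more eigenvalues in $(0,t]$ than $T_{\sigma'}$ has in $(0,1/2]$. Thus the eigenvalues $\xi_i$ of $T_\sigma$ satisfy
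$$\#\{i:\xi_i\le t\}\le4\|A_{\sigma'}\|_F^2\le4\omega(\sigma')\le8t\,\omega(\sigma). \tag{5}$$
If $\min_i\xi_i\le1/2$, taking $t=\min_i\xi_i$ gives $\|T_\sigma^{-1}\|\le8\omega(\sigma)$. Otherwise $\|T_\sigma^{-1}\|\le2$.

For all $\xi>0$ we have
$$\xi-1-\log\xi\le(1-\xi)^2+\log_+\frac1{2\xi}.$$
For $\xi\ge1/2$ this is the standard bound $y-\log(1+y)\le y^2$. For $\xi<1/2$ it follows from $\xi-1+\log2<1/4$. Since $\sum_i(\xi_i-1)=0$, summing and using (5) gives
$$-\log\det T_\sigma\le\|A_\sigma\|_F^2+\int_0^{1/2}\#\{i:\xi_i\le t\}\,\frac{dt}t\le5\omega(\sigma).\qquad∎$$

For $g=B_\sigma^{-1/2}Mx\neq0$ we have $R_\sigma x=B_\sigma^{-1/2}T_\sigma^{-1}g$. Using $B_\sigma\ge\sigma M$ twice, we obtain for every vector $y$
$$\|R_\sigma x-B_\sigma^{-1/2}y\|\le\frac{2+8\omega(\sigma)}\sigma\cdot\frac{|g-T_\sigma y|}{|g|}\,\|x\|. \tag{6}$$

### B.2 A Determinant Bounds the Slow Steps

Let $T$ be symmetric positive definite with unit diagonal. For a subspace $U$, let $\operatorname{res}(g,U)=g-Ty$, where $y\in U$ is the unique vector that makes this residual orthogonal to $U$. The next lemma is the determinant estimate of Kaporin (1994), in a form that lets the right-hand side change between steps.

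**Lemma B.2.** *Let $U_0=\{0\}$. For $j=1,\dots,m$, let $g_j$ be any vector with $z_j=\operatorname{res}(g_j,U_{j-1})\ne0$, and set*
$$U_j=U_{j-1}+\mathbb Rz_j,\qquad \rho_j=|\operatorname{res}(g_j,U_j)|/|z_j|.$$
*Then $\prod_{j\in\mathcal J}\rho_j\le2^{-|\mathcal J|}/\det T$ for every $\mathcal J\subseteq\{1,\dots,m\}$.*

*Proof.* Complete the orthonormal vectors $e_j=z_j/|z_j|$ to an orthonormal basis. In this basis write $T=FF^\top$, with $F$ lower triangular and with columns $F_j$. Then $TU_j=FU_j$ is spanned by $F_1,\dots,F_j$.

The vector $z_j-\operatorname{res}(g_j,U_j)$ lies in $TU_j$. Its first $j-1$ coordinates vanish and its $j$-th coordinate is $|z_j|$. It therefore equals $|z_j|F_j/F_{jj}$, and so
$$2\rho_j\le1+\rho_j^2=|F_j|^2/F_{jj}^2 .$$
The ratio on the right is at least one for every column of $F$. The numbers $|F_j|^2$ sum to $\operatorname{tr}T$, so they have mean one and product at most one. Finally, $\prod_jF_{jj}^2=\det T$. Multiplying proves the claim. ∎

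### B.3 The Node-Wise Readout

**Lemma B.3.** *For $\sigma\ge4$ and $n\ge1$, there is a continuous $\psi_\sigma:\mathbb R^n\to\mathbb R$ such that, for all $G\in\mathcal G$, $x\in[-1,1]^V$ and $v\in V$, the iterates (4) satisfy*
$$\big|\psi_\sigma(y_0(v),\dots,y_{n-1}(v))-(R_\sigma x)_v\big|\le3Ne^{18\omega(\sigma)}2^{-n}.$$
*For $n=2N$ and any $\sigma>0$, the error can be made arbitrarily small.*

*Proof.* Take any two graphs from $\mathcal G$ with signals in $[-1,1]$, and form their disjoint union. Lemma B.1 and (6) hold for the union with $2\omega$ in place of $\omega=\omega(\sigma)$.

Apply Lemma B.2 with all $g_j=g$, stopping early if the residual vanishes. Since $U_j$ lies in the span of $g,A_\sigma g,\dots,A_\sigma^{j-1}g$, there are scalars $\pi_j$ such that $y=\sum_{j<n}\pi_jA_\sigma^jg$ satisfies
$$|g-T_\sigma y|\le e^{10\omega}2^{-n}|g|.$$
Moreover, $B_\sigma^{-1/2}A_\sigma^jg=y_j$. The union has total weight at most $2N^2$ and node weights at least one, so its maximum norm is at most $\sqrt2N\|\cdot\|$. From (6) and $2+16\omega\le2e^{8\omega}$ we get
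$$\max_v\Big|(R_\sigma x)_v-\sum_{j<n}\pi_jy_j(v)\Big|\le\eta:=Ne^{18\omega}2^{-n}.$$
The coefficients $\pi_j$ are common to both graphs. Hence any two nodes with equal histories, in any two graphs of $\mathcal G$, have resolvent values within $2\eta$ of each other.

The set of all pairs (history, resolvent value) is compact, being a finite union of continuous images of compact parameter sets. For each possible history, choose one of its values. By compactness, that history has an open neighbourhood over which all values are within $3\eta$ of the chosen one. Take a finite subcover and average the chosen values with a subordinate partition of unity. Any continuous extension to $\mathbb R^n$ is the required $\psi_\sigma$.

For $n=2N$, the residual on the union vanishes. The same argument then works with any $\eta>0$. ∎

### B.4 Extrapolation Across Scales

We use the classical Chebyshev–Markov rational functions (see Borwein & Erdélyi, 1995) and bound their coefficients.

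**Lemma B.4.** *Let $a\ge2$, let $p\ge1$ be an integer, and put $\sigma_i=a^2(1+i/p)^2$ for $i=1,\dots,p$. There are reals $c_i$ with*
$$\sup_{\lambda\ge0}\Big|\frac1{\lambda+1}-\sum_{i=1}^p\frac{c_i}{\lambda+\sigma_i}\Big|\le2e^{-p/a},\qquad\sum_i|c_i|\le22^p.$$

*Proof.* Put $\zeta_i=\sqrt{\sigma_i}\in(a,2a]$ and define
$$\Pi(\zeta)=\prod_i\frac{\zeta_i+\zeta}{\zeta_i-\zeta},\qquad Q(-\zeta^2)=\frac{\Pi(\zeta)+\Pi(-\zeta)}2 .$$
Then $Q$ is a real rational function, bounded at infinity, whose only poles are simple poles at the points $-\sigma_i$. Since $|\Pi|=1$ on the imaginary axis, $|Q|\le1$ on $[0,\infty)$. Also $\Pi(-1)=1/\Pi(1)$ and $\Pi(1)\ge\exp(\sum_i2/\zeta_i)\ge e^{p/a}$. Hence $Q(-1)\ge\max\{1,e^{p/a}/2\}$.

The function
$$\frac{1-Q(\lambda)/Q(-1)}{\lambda+1}$$
is regular at $-1$ and vanishes at infinity. It therefore has the form $\sum_ic_i/(\lambda+\sigma_i)$, and it satisfies the first bound.

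The residue of $Q$ at $-\sigma_i$ is $2\sigma_i\prod_{j\ne i}(\zeta_j+\zeta_i)/(\zeta_j-\zeta_i)$. Thus
$$|c_i|\le\frac{2\sigma_i}{\sigma_i-1}\cdot\frac{(4p)^{p-1}}{(i-1)!\,(p-i)!}.$$
Summing over $i$ and using $p^{p-1}/(p-1)!\le e^p$ gives $\sum_i|c_i|\le\frac83\,8^{p-1}e^p\le22^p$. ∎

### B.5 Assembling the Network

If $L_\epsilon=N$, use Lemma B.3 with $\sigma=1$ and $n=2N$, and clip the result to $[-1,1]$.

Otherwise, set $a=\Lambda/\tau\ge2$ and $p=\lceil2\Lambda\rceil$. Now $L_\epsilon$ equals $(NS\tau^2)^{1/3}$ or $(ES^2\tau^4)^{1/5}$. In either case,
$$\omega(a^2)\le2\Lambda,\qquad 2e^{-p/a}\le2\epsilon^2\le\epsilon/2. \tag{7}$$

One layer computes the degrees. Another $n-1$ layers run (4) for all shifts $\sigma_i$ in parallel and store the histories. Each node then outputs $\sum_ic_i\psi_{\sigma_i}$, clipped to $[-1,1]$. This is a plain message passing network.

Clipping cannot increase the error, because $Rx\in[-1,1]^V$. By the spectral theorem and Lemmas B.3 and B.4, the error is at most
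$$\epsilon/2+3N\,22^pe^{36\Lambda}2^{-n}.$$
We have $\tau\le\Lambda$ and $\log N\le5N^{1/5}\le5\Lambda$. Hence the error is at most $\epsilon$ for some $n=O(\Lambda)$.

An order-two network can store $(B_\sigma^{-1}W)_{uv}$ at the pair $(u,v)$, for all required shifts, after $O(1)$ layers. One layer of the form (2) can multiply stored matrices. Thus $\lceil\log_2n\rceil$ further layers produce all powers up to $n$. From these powers, the histories of any signal are obtained in $O(1)$ layers, and the same readout applies. ∎

## C Proofs of Theorem 5.1(b) and Proposition 4.1

**Theorem 5.1(b):** Since $L_\epsilon\ge L_*\ge16\tau$, we have $\Lambda=L_\epsilon$. Set
$$r=\lfloor L_\epsilon/16\rfloor,\qquad\beta_0=36r^2/\tau^2\ge1,\qquad w=\min\{S,\beta_0\},\qquad b=\lceil\beta_0/w\rceil .$$
Then $\beta=bw$ lies in $[\beta_0,2\beta_0]$, and $b\le1+\beta_0/S$.

Use the construction of Appendix A.1 with $q=2$, unit node weights and no regular edges. The numbers of nodes and edges satisfy
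$$4rb\le4r+\frac{144r^3}{S\tau^2}\le N,\qquad4rb^2\le8r+\frac{10368r^5}{S^2\tau^4}\le E.$$
So $G^0,G^c\in\mathcal G$, and both are unweighted if $S=1$. Let $x$ be $+1$ on the active part of one ring, $-1$ on the active part of the other, and zero on blank nodes. Then $\|x\|^2=1/2$.

On signals that do not depend on the third coordinate, $\Delta$ acts as $\beta$ times the Laplacian of the underlying cycles. The corresponding resolvent on $\mathbb Z$ has kernel
$$k(j)=\frac{e^{-\gamma|j|}}{\sqrt{1+4\beta}},\qquad 2\sinh(\gamma/2)=\beta^{-1/2}.$$
In particular, $\gamma\le\beta^{-1/2}$. Unrolling the rings gives, for the resolvent $R^0$ of $G^0$,
$$\frac{\langle x,R^0x\rangle}{\|x\|^2}=\frac1r\sum_{j,j'=1}^r\sum_{l\in\mathbb Z}k(j-j'+2rl).$$
For the resolvent $R^c$ of $G^c$, each term acquires the sign $(-1)^l$. Put $t=r/\sqrt\beta\in[\tau/9,\tau/6]$. Keeping only $l=\pm1$ in the difference and using $\tau\ge4$, we find
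$$\frac{\langle x,(R^0-R^c)x\rangle}{\|x\|^2}\ge4r\,k(3r)\ge te^{-3t}\ge\frac\tau9e^{-\tau/2}>3\epsilon.$$

By Lemma A.1, a model of reach at most $r$ has equal outputs on the support of $x$ in the two graphs. If it were $\epsilon$-accurate on both, the left side would be at most $2\epsilon/\|x\|<3\epsilon$. This is a contradiction. ∎

**Proposition 4.1:** For $\kappa\le j\le N$, the $j$-clique with $W_{\rm reg}=0$ is $\kappa$-separated. Choose a signal $x$ on it with mean zero, $\|x\|=1$ and $|x_v|\le2$. The signals $\pm x$ have the same coarse description and give the outputs $\pm f(j)x$. Consistency forces $|f(j)|\le1/3$.

With $n=\lfloor N/\kappa\rfloor$, the polynomial $1-f(\kappa(t_1+\dots+t_n))$ therefore approximates the OR of $n$ bits within $1/3$. Every such polynomial has degree $\Omega(\sqrt n)$ (Nisan & Szegedy, 1994). ∎

## D Proofs of Theorem 5.2 and Corollary 5.3

We first give a version of the resolvent estimate of Koke et al. (2023) with an explicit constant.

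**Lemma D.1.** *For a $\kappa$-separated decomposition, $\widehat R=J^\uparrow(\underline\Delta+1)^{-1}J^\downarrow$ satisfies $\|R-\widehat R\|\le1/\kappa$.*

*Proof.* Let $P=J^\uparrow J^\downarrow$, the orthogonal projection onto $\ker\Delta_{\rm high}$, and put $\rho=\|\Delta_{\rm reg}\|$. Since $J^\downarrow\Delta J^\uparrow=\underline\Delta$, the operator $\widehat R$ inverts the compression of $\Delta+1$ to the range of $P$.

For $f\in\ker P$, set $Uf=f-\widehat R\Delta_{\rm reg}f$. Block inversion gives
$$R-\widehat R=U\Sigma^{-1}U^*,\qquad\Sigma=U^*(\Delta+1)U.$$
Because $Uf-f\in\ker\Delta_{\rm high}$, we have $\Sigma\succeq U^*\Delta_{\rm high}U\succeq\lambda_1(\Delta_{\rm high})$. Moreover,
$$\widehat R\Delta_{\rm reg}^2\widehat R\preceq\rho\,\widehat R(\Delta+1)\widehat R=\rho\widehat R\preceq\rho .$$
The two terms of $Uf$ are orthogonal, so $\|U\|^2\le1+\rho$. Hence $\|R-\widehat R\|\le(1+\rho)/\lambda_1(\Delta_{\rm high})\le1/\kappa$. ∎

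**Theorem 5.2:** A ResolvNet layer applies $R$ to each channel $K$ times in succession, and then applies a node-wise Lipschitz map. Propagation preserves bounds in the maximum norm. Recursively, this gives bounds $m_\ell\ge1$ on the entries entering layer $\ell$, depending only on the parameters.

Let $\widetilde R$ be any map of $[-1,1]^V$ to itself with $\|\widetilde R(x)-Rx\|\le\delta$. In layer $\ell$, replace $R$ by $m_\ell\widetilde R(\cdot/m_\ell)$. The bounds $m_\ell$ remain valid, and
$$\|m_\ell\widetilde R(\tilde x/m_\ell)-Rx\|\le m_\ell\delta+\|\tilde x-x\|.$$
By induction, the output changes by at most $C_0\delta$, where $C_0\ge1$ depends only on the parameters.

First take for $\widetilde R$ the network of Theorem 5.1(a) with $\delta=\epsilon/(2C_0)$. Since $L_\delta\le L_*\log^{4/5}(1/\delta)$, the total depth is at most $C\tau L_*$. In the order-two network the matrix powers are computed once, and each application of $\widetilde R$ then costs $O(1)$ layers. This gives the second depth bound.

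Next take $\widetilde R=\widehat R$, which preserves $[-1,1]^V$. We have $J^\downarrow J^\uparrow=\mathrm{Id}$, and $J^\uparrow$ commutes with node-wise maps. The modified network is therefore exactly $J^\uparrow\Phi(\underline G,J^\downarrow X)$. By Lemma D.1, it is within $C_0/\kappa$ of $\Phi(G,X)$. The triangle inequality gives consistency for $\kappa\ge2C_0/\epsilon$. ∎

**Corollary 5.3:** For the lower bounds, apply Theorem 3.2 with $q=2$ to two disjoint rings carrying the features $\pm1$. A consistent model of reach at most $\lfloor L_*/(32\sqrt\kappa)\rfloor$ has output within $4\epsilon<1/2$ of a constant, so it is not informative. For $S=1$, all graphs in this argument are unweighted.

For the upper bounds, use $x\mapsto2\widetilde R(x/2)$, where $\widetilde R$ applies $R$ within $\min\{\epsilon/4,e^{-4}\}$. This model is within $\epsilon/2$ of $Rx$. Lemma D.1 gives $\|Rx-\widehat Rx\|\le2/\kappa\le\epsilon/2$, so it is consistent. It is informative because $Rx=x$ for signals that are constant on components. A network of order $k\ge2$ simulates one of order two at the same depth. ∎

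## E Computational Cost: Proof of Theorem 5.4

If $L_\epsilon=N$, conjugate gradients solve the system exactly in $N$ steps. Otherwise, take $a$ and $p$ as in (7), and put
$$\theta=a^2,\qquad\omega=\omega(\theta)\le2\Lambda,\qquad Z=\theta R_\theta,\qquad T=T_\theta .$$

**Outer iteration:** We have $R=f(Z)$ for $f(z)=z/(\theta-(\theta-1)z)$, and $|f|\le1$ on $[-1,1]$. The pole of $f$ is $z_0=\theta/(\theta-1)\ge\cosh(1/a)$. With $C_j$ the Chebyshev polynomials,
$$f_p(z)=f(z)\big(1-C_p(z)/C_p(z_0)\big)$$
is a polynomial of degree $p$. On $[-1,1]$ it satisfies $|f_p|\le2$ and $|f_p-f|\le2e^{-p/a}\le\epsilon/2$. Its Chebyshev coefficients are therefore at most $4$ in absolute value.

Compute the vectors $C_j(Z)x$ by the three-term recurrence, evaluating each product $Zv$ with error at most $\eta\|v\|$, where $\eta=\epsilon/(16p^3)$. Errors propagate by Chebyshev polynomials of the second kind, and the one of degree $l$ is bounded by $l+1$ on $[-1,1]$. The error after $j$ steps is thus at most $j^2$ times the largest individual error.

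By induction, the $j$-th computed vector has error at most $2j^2\eta\|x\|$ and norm at most $2\|x\|$. The resulting error in $f_p(Z)x$ is at most $8p^3\eta\|x\|=\epsilon\|x\|/2$.

**Inner iteration:** By (6), it suffices to solve each of the $p$ systems $Ty=g$ to residual at most $\eta'|g|$, where $\eta'=\eta/(2+8\omega)$. We keep one subspace $U$ across all systems, in the spirit of Saad (1987). While $|\operatorname{res}(g,U)|>\eta'|g|$, we add the residual to $U$.

The residual minimizes the $T^{-1}$-norm over $g-TU$. At the start of each system it therefore has length at most
$$\sqrt{\|T\|\,\|T^{-1}\|}\,|g|\le\sqrt{4+16\omega}\,|g|.$$
Consequently, the product of the $\rho_j$ over all steps of one system except its last is at least $\eta''=\eta'/\sqrt{4+16\omega}$. If there are $m_0$ steps in total, Lemmas B.1 and B.2 give
$$(\eta'')^p\le2^{-(m_0-p)}e^{5\omega}.$$
Hence
$$m_0\le p+8\omega+p\log_2(1/\eta'')=O(\Lambda\log(\Lambda/\epsilon)).$$

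**Implementation:** Each node stores its coordinates of the basis vectors $e_j$ of $U$ and of the vectors $Te_j$. A new product $Te_j$ takes one round of scalar messages. All other quantities are obtained from global inner products and node-wise linear combinations.

Each step, and each change of right-hand side, thus takes $O(1)$ layers. Updating a Cholesky factorization of the matrix $(e_i^\top Te_j)$ keeps its cost at $O(E+Nm)$ operations, where $m=O(m_0+p)$ is the depth. The total is $O(Em+Nm^2)$. ∎
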